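# A SHORT PROOF OF CHAMBAZ'S THEOREMS ON ABRUPT CHANGES IN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambaz (2002) established rates of convergence for the minimum contrast estimator of a partition and its parameters from dependent observations. He also showed that penalization recovers the number of regions. We give a short, self-contained proof of both theorems. The main step is to round each estimated parameter to a true one while leaving the estimated partition unchanged. A single inequality then gives the rate for the parameters and rules out overestimation of the number of regions. The proof needs fewer assumptions than the original one and allows smaller penalties.

**Mathematics Subject Classification.** 62F12, 62G20, 62M40.

*Keywords and phrases:* change-points, random fields, $M$-estimation, penalization, maximal inequalities.

## 1. INTRODUCTION

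Suppose that a space $\mathcal X$ is divided into $K^*$ unknown regions $\tau_j^*$, and that the marginal law of a random field is governed by a parameter $\theta_j^*$ on the $j$th region. One wishes to recover the regions, the parameters and $K^*$. For dependent observations on the line, this problem was treated by Lavielle [7] and by Lavielle and Moulines [8]. Chambaz [3] extended their approach to general spaces sampled at random points.

#### *Example*

In the simplest case, the response at $X_i\in\tau_j^*$ is $Y_i=\theta_j^*+\varepsilon_i$, with centered and possibly dependent errors. A piecewise constant function is then fitted by least squares. The framework also covers joint changes in mean and variance.

#### *Aim and results*

Our aim is to reprove the main result of [3], the rate theorem (Th. 5.4 there), together with its counterpart for unknown $K^*$ (Th. 6.1 there). The assumptions involve a dependence exponent $h\in(1,2)$, a growth exponent $\sigma$ for the contrast, and a sequence $r_n$ attached to the design. Put
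$$a_n=n^{-(2-h)/(2(\sigma-1))}.$$

- When $K^*$ is known, the partition is estimated at rate $r_n$ and the parameters at rate $a_n$ (Theorem 5.3). These are the rates of [3]. We need neither its Assumption **A3** nor its restriction $\sigma\ge 2/h$.
- When $K^*$ is unknown, a penalty $\beta_n\to0$ per region identifies $K^*$ provided that $\beta_n/a_n^\sigma\to\infty$ (Theorem 6.1). The condition in [3] is the stronger one $\beta_n/a_n\to\infty$. For this result we also dispense with Assumptions **A2** and **A7**.

The preliminary consistency theorem of [3] is recovered along the way. For more than $K^*$ fitted regions it requires a condition left implicit there, which we discuss in the Appendix.

#### *Techniques*

We compare the estimator $(\hat\tau,\hat\theta)$ with three competitors, each time through the same identity (2).

1. The truth $(\tau^*,\theta^*)$ gives consistency.
2. The *rounded model* $(\hat\tau,\bar\theta)$, in which each $\hat\theta_k$ is replaced by the true parameter that it approximates, gives the rate for the parameters. This model takes only $K^*$ values, so it also serves as a competitor of cardinality $K^*$ in the penalized problem.
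3. The model $(\tau^*,\hat\theta)$ gives the rate for the partition.

#### *Comparison with earlier work*

The only earlier proof of these theorems that we know is that of [3]. It rests on a uniform lower bound for the contrast (Lem. 5.3 there), obtained by a case analysis that is only sketched. The rate theorem is then reduced to five tail estimates, with an interpolation inequality for the parameter part. The penalized case goes through both parts of that proof again and adds two more estimates.

Much of this work arises because the parameter rate is sought by comparison with $(\tau^*,\theta^*)$, which moves the partition and the parameters together. In the second comparison above the partition stays fixed. Every error term is therefore multiplied by the parameter error, and one crude global bound on the noise suffices. The case analysis, the interpolation and the separate study of oversized partitions all disappear.

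The framework, the first and third comparisons, and the dyadic decomposition are taken from [3], which builds on [7]. The form of Lemma 4.1(ii) is modelled on Kim and Pollard [6, Lem. 4.1]. Matching estimated parameters with the closest true ones is usual for grouped panel data [2], and merging redundant components is usual for mixtures [5, 9]. Penalized segmentations of the line are analyzed through modified competitors in [10]. Our contribution is to use rounding so that one inequality settles both the parameter rate and the choice of cardinality in the setting of [3]. The related consistency theorems of [1, 4, 10] assume independent noise. No result of these papers is used below.

#### *Asymptotics and notation*

Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. The letter $C$ denotes deterministic constants that do not depend on $n$. As in [3], suprema are assumed measurable. Statements about estimators may be read in outer probability.

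Sections 2 and 3 set out the framework, and Section 4 bounds the noise. Sections 5 and 6 deal with known and unknown $K^*$ respectively. The assumptions keep their numbers from [3].

## 2. PARTITIONS AND PARAMETERS

### 2.1. Definitions

Let $(\mathcal X,\mathcal G,P)$ be a probability space, let $\mathcal F_0\subset\mathcal G$, and fix $\Delta^*>0$. Let $\mathcal F\subset\mathcal G$ contain the finite unions of members of $\mathcal F_0$ and the intersections of two such unions.

A *piece* is a member of $\mathcal F_0$ of probability at least $\Delta^*$. A *partition* $\tau=(\tau_k)_{k\le K}$ divides $\mathcal X$ into disjoint *blocks* $\tau_k$, each a nonempty union of disjoint pieces. We write $\mathcal T_K$ for the set of partitions with $K$ blocks. Necessarily $K\le\overline K:=\lfloor1/\Delta^*\rfloor$. Merging blocks of a partition produces another partition.

Let $\Theta\subset\mathbb R^p$ be open and bounded. A *model* of cardinality $K$ is a pair $(\tau,\theta)\in\mathcal T_K\times\overline\Theta^K$. The true model $(\tau^*,\theta^*)$ has cardinality $K^*$, and the $\theta_j^*$ are distinct points of $\Theta$. The *cells* of a partition $\tau$ are the sets
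$$\tau_{kj}=\tau_k\cap\tau_j^*\in\mathcal F.$$
Each partition has at most $\overline K^2$ cells. We denote by $\mathcal C$ the class of the cells of all partitions.

### 2.2. Pseudo-distances

The errors considered in [3] are
$$g(\tau,\tau^*)=\max_{j\le K^*}\ \min_{\mathcal K\subset\{1,\dots,K\}}P\Big(\tau_j^*\,\triangle\bigcup_{k\in\mathcal K}\tau_k\Big),\qquad d_2(\theta,\theta^*)=\max_{j\le K^*}\max_{k\in\mathcal K_j}\|\theta_k-\theta_j^*\|_2,$$
where $\mathcal K_j$ is a smallest set attaining the minimum for the index $j$.

We control both through a *labelling* $\pi:\{1,\dots,K\}\to\{1,\dots,K^*\}$. Call the cell $\tau_{kj}$ *right* if $j=\pi(k)$ and *wrong* otherwise. Put
$$D=\text{the union of the wrong cells},\qquad\bar\theta_k=\theta^*_{\pi(k)},\qquad\delta=\max_k\|\theta_k-\bar\theta_k\|_2.$$

**Lemma 2.1.** *If $P(D)<\Delta^*/2$, then $\pi$ is onto, $g(\tau,\tau^*)\le P(D)$ and $d_2(\theta,\theta^*)=\delta$.*

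*Proof.* If $j$ were not a label, $D$ would contain $\tau_j^*$, whose probability is at least $\Delta^*$. So $\pi$ is onto. Next,
$$P\Big(\tau_j^*\,\triangle\bigcup_{k\in\mathcal K}\tau_k\Big)=P(\tau_j^*)+\sum_{k\in\mathcal K}\big(P(\tau_k)-2P(\tau_{kj})\big).$$
The right cell of each block carries more than half of its probability. The $k$th summand is thus negative if $\pi(k)=j$ and positive otherwise, so $\mathcal K_j=\pi^{-1}(j)$. This gives $d_2=\delta$. The corresponding symmetric difference consists of wrong cells, which gives $g\le P(D)$. $\square$

## 3. OBSERVATIONS AND CONTRAST

### 3.1. Assumptions on the design

We observe $(X_i,Y_i)$ for $1\le i\le n$. The $X_i$ are independent with law $P$, and $P_n$ is their empirical measure. The responses are $Y_i=Y_{X_i}$, where $(Y_x)_{x\in\mathcal X}$ is an $\mathbb R^q$-valued field independent of the $X_i$. The responses may depend on one another.

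**A1:** Almost surely, $\sup_{F\in\mathcal F}|P_n(F)-P(F)|\to0$.

**A2:** For a sequence $r_n\downarrow0$ with $\liminf nr_n>0$,
$$\lim_{\eta\to\infty}\limsup_{n\to\infty}\ \mathbb P\left(\sup_{F\in\mathcal F,\ P(F)\ge\eta r_n}\frac{P(F)-P_n(F)}{P(F)}\ge\frac12\right)=0.$$

### 3.2. Assumptions on the contrast

Given $\varphi:\overline\Theta\to\mathbb R$, $\psi:\overline\Theta\to\mathbb R^m$ and $\xi:\mathbb R^q\to\mathbb R^m$, set
$$W_n(F,t)=\frac1n\sum_{i=1}^n\big(\varphi(t)+\langle\psi(t),\xi(Y_i)\rangle\big)\mathbf 1\{X_i\in F\},\qquad J_n(\tau,\theta)=\sum_kW_n(\tau_k,\theta_k).$$

**A4:** The maps $\varphi$ and $\psi$ are continuous on $\overline\Theta$ and of class $C^1$ on $\Theta$, and each $\xi(Y_i)$ is integrable. There are deterministic functions $w_j$ such that, almost surely on $\{X_i\in\tau_j^*\}$,
$$\varphi(t)+\langle\psi(t),\mathbb E(\xi(Y_i)\mid X_i)\rangle=w_j(t)\quad\text{for all }t\in\overline\Theta.$$
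The function $v_j=w_j-w_j(\theta_j^*)$ is positive on $\overline\Theta\setminus\{\theta_j^*\}$.

**A5:** There are $B,\sigma,\rho^*>0$ such that $v_j(t)\ge B\|t-\theta_j^*\|_2^\sigma$ whenever $\|t-\theta_j^*\|_2\le\rho^*$.

The $v_j$ inherit the regularity of $\varphi$ and $\psi$. In particular the gradient of $v_j$ vanishes at the interior minimum $\theta_j^*$, so **A5** forces $\sigma>1$. We decrease $\rho^*$ until the closed balls of radius $\rho^*$ around the $\theta_j^*$ lie in $\Theta$. Then $\psi,v_1,\dots,v_{K^*}$ are Lipschitz on each of these balls. Finally, no two of the $v_j$ have a common zero, so compactness provides $\kappa>0$ with
$$v_j+v_{j'}\ge2\kappa\quad\text{on }\overline\Theta\qquad(j\ne j').\tag{1}$$

*Back to the example.* Least squares corresponds to $\varphi(t)=t^2$, $\psi(t)=-2t$ and $\xi(y)=y$. Then $v_j(t)=(t-\theta_j^*)^2$ and $\sigma=2$.

## 4. CONTROLLING THE FLUCTUATIONS

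Put
$$S_n(F)=\frac1n\sum_{i=1}^n\big(\xi(Y_i)-\mathbb E(\xi(Y_i)\mid X_i)\big)\mathbf 1\{X_i\in F\}.$$
By **A4**, almost surely, for every cell and all $s,t\in\overline\Theta$,
$$W_n(\tau_{kj},t)-W_n(\tau_{kj},s)=P_n(\tau_{kj})\big(v_j(t)-v_j(s)\big)+\langle\psi(t)-\psi(s),S_n(\tau_{kj})\rangle.\tag{2}$$
We call the two terms on the right the *drift* and the *noise*. The last two assumptions concern the noise.

**A6:** There are $C_1>0$ and $h\in(1,2)$ such that, for all $n$, all $G\in\mathcal G$ and all $x>0$, almost surely,
$$\mathbb P\Big(\sup_{F\in\mathcal F}\|nS_n(F\cap G)\|_\infty\ge x\ \Big|\ X_1,\dots,X_n\Big)\le\frac{C_1(nP_n(G))^h}{x^2}.$$

**A7:** There is $\gamma>0$ with the following property. For each $j$ and each $r>0$, some set of probability at most $\gamma r$ contains all the sets $F\cap\tau_j^*$ such that $F\in\mathcal F_0$, $F\not\subset\tau_j^*$ and $P(F\cap\tau_j^*)\le r$.

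In [3], **A7** is required for every measurable set, and not only for the $\tau_j^*$.

**Lemma 4.1.** (i) *Under **A6**,*
$$M_n:=\sup_{F\in\mathcal C}\|S_n(F)\|_\infty=O_{\mathbb P}(n^{h/2-1}).$$
(ii) *Under **A6** and **A7**, for every fixed $\varepsilon>0$,*
$$\sup_{F\in\mathcal C}\big(\|S_n(F)\|_\infty-\varepsilon P(F)\big)_+=O_{\mathbb P}(1/n).$$

*Proof.* The binomial variable $N=nP_n(G)$ satisfies $\mathbb EN^h\le(\mathbb EN^2)^{h/2}\le(1+nP(G))^h$. Taking expectations in **A6** gives
$$\mathbb P\Big(\sup_{F\in\mathcal C,\ F\subset G}\|nS_n(F)\|_\infty\ge x\Big)\le\frac{C_1(1+nP(G))^h}{x^2}.\tag{3}$$
The choice $G=\mathcal X$ proves (i).

For (ii), observe that all cells of probability at most $r$ lie in one deterministic set $G(r)$ with $P(G(r))\le Cr$. If $r\ge\Delta^*$, take $G(r)=\mathcal X$. If $P(\tau_{kj})\le r<\Delta^*$, no piece of $\tau_k$ is contained in $\tau_j^*$, so **A7** applies to each of these pieces. In that case, take for $G(r)$ the union over $j$ of the sets provided by **A7**.

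Now let $x\ge1$, and suppose that a cell $F$ satisfies $\|nS_n(F)\|_\infty>\varepsilon nP(F)+x$. Let $l\ge0$ be the least integer with $\varepsilon nP(F)\le2^lx$. Then $F\subset G(2^lx/(\varepsilon n))$ and $\|nS_n(F)\|_\infty\ge2^{l-1}x$. By (3), the probability that such a cell exists is at most
$$\sum_{l\ge0}\frac{C_1(1+C2^lx/\varepsilon)^h}{(2^{l-1}x)^2}\le C_\varepsilon\,x^{h-2}.$$
This bound does not depend on $n$ and tends to zero as $x\to\infty$. $\square$

## 5. KNOWN CARDINALITY

### 5.1. The estimator and its labels

For a fixed $K$, let $(\hat\tau_n,\hat\theta_n)$ be any minimizer of $J_n$ over the models of cardinality $K$. One exists whenever $\mathcal T_K\neq\emptyset$, because $\overline\Theta$ is compact and the sample can be divided in finitely many ways only. The proofs apply equally to minimizers over $\mathcal T_K\times\Theta^K$, since all our competitors use true or estimated parameters.

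From now on, a model $(\tau,\theta)$ is labelled by letting $\pi(k)$ be the first index $j$ that minimizes $v_j(\theta_k)$. This defines $D$, $\bar\theta$ and $\delta$ as in Section 2.2. By (1),
$$v_j(\theta_k)\ge\kappa\quad\text{whenever }j\ne\pi(k).\tag{4}$$

### 5.2. Consistency

**Theorem 5.1.** *Let $K=K^*$. Under **A1**, **A4** and **A6**, both $g(\hat\tau_n,\tau^*)$ and $d_2(\hat\theta_n,\theta^*)$ tend to zero in probability.*

This is a special case of the next lemma. Here and in Lemma 5.4, $(\tau,\theta)$ is a random model depending on $n$, whose cardinality may be random too.

**Lemma 5.2.** *Assume **A1**, **A4** and **A6**, and suppose that $J_n(\tau,\theta)\le J_n(\tau^*,\theta^*)+o_{\mathbb P}(1)$. Then $P(D)$ and $\delta$ tend to zero in probability. In particular, with high probability, $\pi$ is onto, $g(\tau,\tau^*)\le P(D)$ and $d_2(\theta,\theta^*)=\delta$.*

*Proof.* Sum (2) over the cells, with $t=\theta_k$ and $s=\theta_j^*$. Since $\psi$ is bounded,
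$$\sum_{k,j}P_n(\tau_{kj})v_j(\theta_k)\le J_n(\tau,\theta)-J_n(\tau^*,\theta^*)+CM_n.\tag{5}$$
The $v_j$ are nonnegative and bounded, so Lemma 4.1(i) and **A1** give
$$u:=\sum_{k,j}P(\tau_{kj})v_j(\theta_k)=o_{\mathbb P}(1).$$
By (4), $\kappa P(D)\le u$. By the definition of $\pi$, each $k$ satisfies
$$\Delta^*v_{\pi(k)}(\theta_k)\le P(\tau_k)\min_jv_j(\theta_k)\le u.$$
Each $v_j$ is continuous on the compact set $\overline\Theta$ and vanishes only at $\theta_j^*$. Hence $\delta=o_{\mathbb P}(1)$. Lemma 2.1 gives the last assertion. $\square$

### 5.3. Rates of convergence

**Theorem 5.3.** *Let $K=K^*$. Under **A1**, **A4**, **A5** and **A6**,*
$$d_2(\hat\theta_n,\theta^*)=O_{\mathbb P}(a_n).$$
*If **A2** and **A7** hold as well, then*
$$g(\hat\tau_n,\tau^*)=O_{\mathbb P}(r_n).$$

The first rate comes from the following lemma, which is also the key to Section 6.

**Lemma 5.4** (rounding)**.** *Assume **A1**, **A4**, **A5** and **A6**. Suppose that $\theta$ minimizes $J_n(\tau,\cdot)$, and that $J_n(\tau,\theta)\le J_n(\tau^*,\theta^*)$ with high probability. Then*
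$$\delta=O_{\mathbb P}(a_n)\qquad\text{and}\qquad J_n(\tau,\bar\theta)-J_n(\tau,\theta)=O_{\mathbb P}(a_n^\sigma).$$

*Proof.* The following three statements hold with high probability:

- $\delta\le\rho^*$, by Lemma 5.2;
- every right cell has $P_n$-measure at least $\Delta^*/2$, by Lemma 5.2 and **A1**, since its $P$-measure is at least $\Delta^*-P(D)$;
- $P_n(D)\le CM_n$, by (4) and (5).

On this event, sum (2) over the cells with $t=\theta_k$ and $s=\bar\theta_k$. By **A5**, the right cells have total drift at least $B\Delta^*\delta^\sigma/2$. By the Lipschitz bounds, the wrong cells have total drift at least $-C\delta P_n(D)$, and the total noise is at least $-C\delta M_n$. Therefore
$$0\ \ge\ J_n(\tau,\theta)-J_n(\tau,\bar\theta)\ \ge\ \tfrac12B\Delta^*\delta^\sigma-C\delta M_n.\tag{6}$$
It follows that
$$\delta^{\sigma-1}\le CM_n\qquad\text{and}\qquad0\le J_n(\tau,\bar\theta)-J_n(\tau,\theta)\le C\delta M_n.$$
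Since $M_n=O_{\mathbb P}(a_n^{\sigma-1})$ by Lemma 4.1(i), both claims follow. $\square$

*Proof of Theorem 5.3.* Write $(\tau,\theta)$ for the estimator. Lemmas 5.2 and 5.4 apply to it and give the first rate.

For the second rate, we work on the event that $\pi$ is a bijection and $v_{\pi(k)}(\theta_k)\le\kappa/2$ for all $k$. This event has high probability by Lemma 5.2. Renumber the blocks and their parameters so that $\pi$ is the identity.

Sum (2) over the cells with $t=\theta_k$ and $s=\theta_j$. The left sides add up to $J_n(\tau,\theta)-J_n(\tau^*,\theta)\le0$. The right cells contribute nothing. By (4), a wrong cell has drift at least $\kappa P_n(\tau_{kj})/2$. Hence
$$P_n(D)\le C\sum_{k\ne j}\|S_n(\tau_{kj})\|_\infty\le\tfrac14P(D)+O_{\mathbb P}(1/n),\tag{7}$$
where the last step uses Lemma 4.1(ii) with $\varepsilon=1/(4C)$.

Outside the event displayed in **A2**, every $F\in\mathcal F$ satisfies $P(F)\le2P_n(F)+\eta r_n$. Summing over the wrong cells and using (7), we obtain
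$$P(D)\le2P_n(D)+O_{\mathbb P}(r_n)\le\tfrac12P(D)+O_{\mathbb P}(r_n+1/n).$$
As $1/n=O(r_n)$, this gives $P(D)=O_{\mathbb P}(r_n)$. Finally, $g(\tau,\tau^*)\le P(D)$ with high probability. $\square$

**Remark 5.5.** The number of misclassified observations is $nP_n(D)$. By (7) it is $O_{\mathbb P}(nr_n)$, which is the bound of [3, Prop. 5.6] in arbitrary dimension.

## 6. UNKNOWN CARDINALITY

### 6.1. The penalized estimator

Given $\beta_n>0$, let $(\hat K_n,\hat\tau_n,\hat\theta_n)$ minimize $J_n(\tau,\theta)+\beta_nK$ over all $K\le\overline K$ and all models of cardinality $K$.

### 6.2. Consistency

**Theorem 6.1.** *Assume **A1**, **A4**, **A5** and **A6**, and suppose that*
$$\beta_n\to0\qquad\text{and}\qquad\beta_n/a_n^\sigma\to\infty.$$
*Then $\mathbb P(\hat K_n=K^*)\to1$, and both $g(\hat\tau_n,\tau^*)$ and $d_2(\hat\theta_n,\theta^*)$ tend to zero in probability.*

*Proof.* Write $(K,\tau,\theta)$ for the estimator. Comparison with the truth gives
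$$J_n(\tau,\theta)\le J_n(\tau^*,\theta^*)+\beta_n(K^*-K).$$
Since $\beta_n\to0$, Lemma 5.2 applies. It gives the convergence of $g$ and $d_2$, and shows that $\pi$ is onto with high probability. On that event $K\ge K^*$, so $J_n(\tau,\theta)\le J_n(\tau^*,\theta^*)$. As $\theta$ minimizes $J_n(\tau,\cdot)$, Lemma 5.4 applies too.

On the same event, merge the blocks that share a label:
$$\tau'_j=\bigcup_{\pi(k)=j}\tau_k\qquad(1\le j\le K^*).$$
Then $\tau'\in\mathcal T_{K^*}$ and $J_n(\tau',\theta^*)=J_n(\tau,\bar\theta)$. Comparison with $(K^*,\tau',\theta^*)$ yields
$$0\le\beta_n(K-K^*)\le J_n(\tau,\bar\theta)-J_n(\tau,\theta)=O_{\mathbb P}(a_n^\sigma)=o_{\mathbb P}(\beta_n).$$
The integer $K-K^*$ is therefore zero with high probability. $\square$

**Remark 6.2.** Since $\sigma>1$, we have $a_n^\sigma\le a_n$, so every penalty allowed in [3, Th. 6.1] is allowed here. For least squares, our condition reads $n^{2-h}\beta_n\to\infty$, in place of $n^{1-h/2}\beta_n\to\infty$. On $\{\hat K_n=K^*\}$, the penalized estimator minimizes $J_n$ over the models of cardinality $K^*$. It thus attains the rates of Theorem 5.3 under the assumptions of that theorem.

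## 7. APPENDIX: A FIXED CARDINALITY LARGER THAN $K^*$

Theorem 5.2 of [3] asserts consistency for every fixed $K\ge K^*$. This can hold only if
$$\inf_{\tau\in\mathcal T_K}g(\tau,\tau^*)=0.\tag{8}$$
Condition (8) is satisfied when $\tau^*$ has a refinement in $\mathcal T_K$, as the proof in [3] tacitly supposes. It is not automatic, as the following example shows.

Let $P$ be uniform on $\{1,\dots,6\}$, let $\mathcal F_0$ consist of the sets of consecutive integers, and take $\Delta^*=1/3$ and $\tau^*=(\{1,2,3\},\{4,5,6\})$. With noiseless responses and least squares, all the assumptions of [3] hold. Up to the order of its blocks, the only member of $\mathcal T_3$ is $(\{1,2\},\{3,4\},\{5,6\})$, and its gap to $\tau^*$ is $1/6$.

The necessary condition (8) is also sufficient.

**Proposition 7.1.** *Theorem 5.1 holds for every fixed $K\ge K^*$ satisfying (8).*

*Proof.* Choose deterministic $\tau^n\in\mathcal T_K$ with $g_n:=g(\tau^n,\tau^*)\to0$. For each $k$, let $j(k)$ maximize $P(\tau^n_{kj})$, and set $\theta^n_k=\theta^*_{j(k)}$.

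Let $j\ne j(k)$. The set $\tau_j^*\,\triangle\bigcup_{l\in\mathcal K_j}\tau^n_l$ contains $\tau^n_{kj}$ if $k\notin\mathcal K_j$, and it contains $\tau^n_{kj(k)}$ if $k\in\mathcal K_j$. In both cases $P(\tau^n_{kj})\le g_n$. Summing (2) with $t=\theta_k^n$ and $s=\theta_j^*$, and using **A1** and Lemma 4.1(i), we get
$$J_n(\hat\tau_n,\hat\theta_n)\le J_n(\tau^n,\theta^n)\le J_n(\tau^*,\theta^*)+Cg_n+o_{\mathbb P}(1).$$
Lemma 5.2 completes the proof. $\square$
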